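# The feasible parameters of the Fermat distance: counting the windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value of the parameter $\alpha$ of the Fermat distance is feasible for a family of clusters if each point of a cluster is closer to all of that cluster than to any other. The good values of $\alpha$ are usually pictured as one window. We determine how far the feasible set can be from this picture. With uniform background noise it is a half-line. With smooth noise arbitrarily close to uniform, it can be any open set that contains a half-line. For $n$ points, the largest possible number of windows is $n^{\Theta(\log n)}$, already in the plane. For independent points with bounded densities, the expected number is at most polynomial in $n$, and polynomial growth occurs. We deduce tight bounds on the cost of selecting $\alpha$.

*Keywords:* Fermat distance, clustering, parameter selection, parametric shortest paths.

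## 1. Introduction

Let $Q\subset\mathbb R^D$ be a set of $n$ points. Let $f$ be a positive density on a compact connected $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$, possibly with boundary. Each carries a family of distances indexed by $\alpha>1$.

**Definition 1.1** (Sample Fermat distance). A path $(q_0,\dots,q_k)$ of distinct points of $Q$ has cost $\sum_j|q_j-q_{j-1}|^\alpha$. The least cost of a path from $x$ to $y$ is $D_{Q,\alpha}(x,y)$. A path attaining it is a *geodesic*.

**Definition 1.2** (Macroscopic Fermat distance). For $x,y\in\mathcal M$,
$$D_{f,\alpha}(x,y)=\inf_\gamma\int_\gamma f^{-(\alpha-1)/d},$$
where $\gamma$ ranges over rectifiable paths in $\mathcal M$ from $x$ to $y$.

Suppose that $\mathcal M$ is closed, $f$ is smooth and $Q$ is an i.i.d. sample from $f$. Then there is $\mu(\alpha,d)>0$ such that
$$\max_{x,y\in Q}\big|n^{(\alpha-1)/d}D_{Q,\alpha}(x,y)-\mu(\alpha,d)D_{f,\alpha}(x,y)\big|\to0\quad\text{in probability};\tag{1.1}$$
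see [6], and [8, 11] for earlier versions. Clustering with these distances is studied in [9, 13, 14].

Chazal, Ferraris, Groisman, Jonckheere, Pascal and Sapienza [5] address the choice of $\alpha$. They introduce feasibility and prove that clusters of high density are feasible for all $\alpha$ beyond a critical value $\alpha_0$. Their experiments show a single window of good performance. Their definition of $\alpha_0$ allows smaller values to be feasible too, and they do not describe those values. We ask whether raising $\alpha$ can destroy feasibility, and if so how many times.

The closest earlier results concern parametric shortest paths, where every edge of a graph carries a freely chosen affine function of a parameter. The optimal path changes at most $n^{O(\log n)}$ times [10]. This order is attained [3, 15], even in planar graphs [7]. We borrow the doubling argument of [10], the three-copy recursion of [3, 15], and the use of convex step costs to obtain planarity from [7]. Those lower bounds do not apply directly. Our graph is complete, all its weights are determined by the positions of the points, and we need sign changes of a difference of two distances.

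Smoothed bounds are known for randomly perturbed edge weights [16], and for the exponent of linkage clustering when all pairwise distances are independent [18]. Distances between random points are not independent.

**Contributions.** At the population level we characterize the feasible sets of high-density clusters. Uniform noise gives a half-line (Proposition 2.2). Almost uniform noise gives exactly the open sets containing a half-line, for one fixed pair of planar clusters (Proposition 2.3).

For $n$ points, the maximal number of windows is $n^{\Theta(\log n)}$, and two convex clusters in the plane attain this order (Proposition 3.2). Randomness excludes such behavior. For independent points with bounded densities, the expected number of changes of geodesics and of feasibility over the whole range $1<\alpha<\infty$ is polynomial (Proposition 4.1). Polynomial growth does occur (Proposition 4.2).

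Finally, tuning $\alpha$ has VC dimension $\Theta(\log^2n)$, and even a crude approximation of the empirical critical parameter takes quasi-polynomial time under the Exponential Time Hypothesis.

## 2. Population clusters and the set of feasible $\alpha$

Throughout, $\mathcal C=(C_i)$ is a finite family of disjoint compact sets, called clusters, and $C$ is their union. Mass or points outside $C$ are called *clutter*. The following is the notion of [5, Definition 2.1].

**Definition 2.1** (Windows). The *margin* at $\alpha$ is
$$\inf\{D_{f,\alpha}(x,y')-D_{f,\alpha}(x,y):\ x,y\in C_i,\ y'\in C_j,\ i\ne j\}.\tag{2.1}$$
We call $\alpha>1$ *feasible* if its margin is positive, and write $\mathcal F(f,\mathcal C)$ for the set of feasible values. A *window* is a connected component of this set. The *critical parameter* is $\alpha_0=\inf\{\alpha\ge1:(\alpha,\infty)\subset\mathcal F(f,\mathcal C)\}$.

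### 2.1. Uniform clutter

In the clutter model of [5, Section 3.1], $\alpha_0$ determines the feasible set.

**Proposition 2.2.** *Suppose that $f=a$ on $\mathcal M\setminus C$ and $f\ge a$ on $C$, for a constant $a>0$. If $\alpha$ is feasible, then so is every $\alpha'>\alpha$.*

All proofs are in Appendix A.

### 2.2. Almost uniform clutter

Let $\mathcal M=[-10,10]^2$, and let $\mathcal C$ consist of the two crescents
$$C_1=\Big\{(s,r):0\le s\le1,\ \tfrac14s(1-s)\le r\le\tfrac12s(1-s)\Big\},\qquad C_2=(-1,0)-\tfrac12C_1 .$$
For $b>0$ and a smooth function $V$ with $\|V\|_\infty<b$, consider the density
$$f\ \propto\ e^{b}\,\mathbf 1_C+e^{-V}\mathbf 1_{\mathcal M\setminus C}.\tag{2.2}$$
It is strictly higher on the clusters than anywhere else, as in [5, Proposition 2.2]. The case $V=0$ is uniform clutter.

**Proposition 2.3.** *A set $U\subset(1,\infty)$ equals $\mathcal F(f,\mathcal C)$ for some density (2.2) if and only if $U$ is open and contains a half-line.*

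*Given such a $U$, one can fix $b$ and take $V$ arbitrarily small in any $C^k$ norm. One can also make the margin strictly negative at every $\alpha>1$ outside the closure of $U$.*

Thus there can be infinitely many windows, and the infeasible values can form a Cantor set. The reason is that geodesics move with $\alpha$. Different parameters visit different parts of the clutter, so they can be penalized separately.

## 3. Empirical clusters

For a finite set $Q$, we use $D_{Q,\alpha}$ in (2.1) and restrict $x,y,y'$ to $Q$, as in [5, Definition 3.1]. This defines the open set $\mathcal F(Q,\mathcal C)$, its windows and its critical parameter. Several windows can occur only in the presence of clutter.

**Proposition 3.1.** *If $Q\subset C$ and $\alpha$ is feasible, then so is every $\alpha'>\alpha$.*

### 3.1. Example with eight points

We will use Descartes' rule for exponential sums [17, Part V]. If $0<\ell_1<\dots<\ell_r$ and all $c_i\neq0$, then $\sum_ic_i\ell_i^\alpha$ has at most as many real zeros, counted with multiplicity, as $(c_i)$ has sign changes.

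Let $Q=\{0,1,3,12,22,26,33,44\}$, $C_1=[0,22]$ and $C_2=\{44\}$. Geodesics on a line visit every intermediate point, so $\alpha$ is feasible exactly when
$$1+2^\alpha+9^\alpha+10^\alpha<4^\alpha+7^\alpha+11^\alpha .$$
Equality holds at $\alpha=1,2,3$. By Descartes' rule these zeros are simple and there are no others. Hence $\mathcal F(Q,\mathcal C)=(1,2)\cup(3,\infty)$.

### 3.2. The largest number of windows

On a line, geodesics do not depend on $\alpha$, so Descartes' rule bounds the number of windows by a polynomial in $n$. This fails in the plane.

**Proposition 3.2.** *For any $n\ge2$ points in any dimension and any clusters, there are at most $n^{6\log_2n+12}$ windows.*

*Conversely, let $I\subset(1,\infty)$ be a compact interval of positive length. There is $c>0$ such that, for all large $n$, some set of at most $n$ points in $\mathbb R^2$ with two convex clusters has at least $n^{c\log n}$ windows inside $I$.*

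The lower bound follows from a statement that also prescribes which windows appear. Write $[B]=\{1,\dots,B\}$. A *constraint system* is a family of sets $R_{ij}\subset[B]^2$ for $1\le i<j\le k$. A *solution* is a $z\in[B]^k$ with $(z_i,z_j)\in R_{ij}$ for all $i<j$.

**Proposition 3.3.** *Fix $a>1$ and a compact interval $I\subset[a,\infty)$ of positive length. For $k,B\ge2$ there are disjoint open intervals $J_z\subset I$ and points $\alpha_z\in J_z$, indexed by $z\in[B]^k$, with the following property. From any constraint system one can compute, in time $(3^kB)^{O(1)}$, a set $Q\subset\mathbb Q^2$ and two pairs $\mathcal C,\mathcal C'$ of convex clusters such that:*

1. *if $z$ is a solution, then $\alpha_z$ is feasible for $\mathcal C$ and not for $\mathcal C'$;*
2. *if $\alpha\ge a$ lies in no $J_z$ with $z$ a solution, then $\alpha$ is feasible for $\mathcal C'$ and not for $\mathcal C$.*

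*Moreover, for some $\sigma\ge(kB)^{-O(3^k)}$, distances between distinct points of $Q$ lie in $[\sigma,1/\sigma]$, and the margins in (1) and (2) have absolute value at least $\sigma$ when $\alpha\in I$.*

## 4. Random samples

Call $\alpha>1$ *singular* for $Q$ if two distinct geodesics with the same starting point have the same cost. Their final points may be equal or different.

On an interval without singular values, all geodesics stay fixed, and so does the order in which each point ranks the others by distance. An endpoint of a window in $(1,\infty)$ has margin zero and is therefore singular. So, for every choice of clusters, the number of windows is at most one plus the number of singular values.

**Proposition 4.1.** *Let $d\ge2$. Let $Q$ consist of $n\ge3$ independent points in a subset of $\mathbb R^d$ of diameter at most $1$, each with density at most $\phi$. The expected number of singular values in $(1,\infty)$ is at most $C_d\,\phi\,n^7\log n$.*

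The densities need not be equal, continuous or bounded below. In particular, the result applies to arbitrary data after a small random perturbation.

**Proposition 4.2.** *There are $c>0$ and densities $f_n\le6$ on planar sets of diameter $1$, each with two clusters, such that an i.i.d. sample of size $n$ from $f_n$ has at least $n^c$ windows with probability tending to one.*

**Remark 4.3.** The number of windows is thus $n^{\Theta(\log n)}$ for the worst point set, and $n^{\Theta(1)}$ in expectation for the worst bounded density. We do not determine the constants in these exponents. The extremal examples have small margins, and we do not suggest that they are typical of real data.

## 5. Consequences for the choice of $\alpha$

One may tune $\alpha$ on data sets whose clusters are known, as is done for linkage algorithms in [1]. To do so, one estimates the probability that $\alpha$ is feasible for a new data set, uniformly in $\alpha$. At fixed accuracy, the number of examples needed in the worst case is of the order of the following VC dimension.

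**Proposition 5.1.** *Consider the functions $(Q,\mathcal C)\mapsto\mathbf 1\{\alpha\in\mathcal F(Q,\mathcal C)\}$ on data sets of at most $n$ points in $\mathbb R^D$, $D\ge2$, where $\alpha$ ranges over a fixed interval of positive length in $(1,\infty)$. This class has VC dimension $\Theta(\log^2n)$.*

One may also try to compute the feasible set of a single labelled data set, given by $N$ bits. The Exponential Time Hypothesis (ETH) implies that, for some $c'>0$, 3-colorability of graphs with $v$ vertices cannot be decided in time $O(2^{c'v})$ [12].

**Proposition 5.2.** *Fix rationals $1<a<b$. The margin on $[a,b]$ can be computed within $2^{-N}$, as a piecewise polynomial function, in time $N^{O(\log N)}$.*

*Under ETH there is $c>0$ such that, even for two convex clusters in the plane, no algorithm running in time $N^{c\log N}$ does either of the following:*

1. *distinguish $\alpha_0\le a$ from $\alpha_0\ge b$;*
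2. *distinguish data with a feasible value in $[a,b]$ from data with none in $[a,\infty)$.*

## Appendix A. Proofs

### Proof of Proposition 2.2

Multiplying $f$ by a constant does not affect feasibility, so assume $a=1$. Then $D_{f,\alpha}$ is nonincreasing in $\alpha$ and at most the Riemannian distance. Let $\epsilon>0$ be the margin at $\alpha$, and let $x,y\in C_i$.

On a path from $x$ to another cluster, let $z'$ be the first point in $C\setminus C_i$, and let $z$ be the last point of $C_i$ before $z'$. Between them $f=1$. So the cost of this part at $\alpha'$ is its length, which is at least
$$D_{f,\alpha}(z,z')\ge D_{f,\alpha}(z,y)+\epsilon\ge D_{f,\alpha'}(z,y)+\epsilon .$$
The whole path therefore costs at least $D_{f,\alpha'}(x,z)+D_{f,\alpha'}(z,y)+\epsilon\ge D_{f,\alpha'}(x,y)+\epsilon$. ∎

### Proof of Proposition 2.3

We drop the normalization in (2.2). We use $\beta=(\alpha-1)/2$ as the parameter, regard $U$ as a subset of $(0,\infty)$, and write $D$ for $D_{f,\alpha}$.

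Since $\log f$ is bounded, the margin is continuous in $\beta$, so the feasible set is open. Two points of a crescent are joined inside it by a path of length at most $2$. A path between the crescents has length at least $1$ outside $C$. As in [5], it follows that
$$\text{margin}\ \ge\ e^{-\beta\|V\|_\infty}-2e^{-\beta b},\tag{A.1}$$
which is positive for large $\beta$. This proves necessity.

Now let $U$ be open with $[\beta_1,\infty)\subset U$. Set
$$c=1-8/\sqrt{65},\qquad\theta=(2+4/c)^{-1},\qquad b=\theta/(2\beta_1),\qquad\beta_2=2/b>\beta_1 .$$
We will have $\|V\|_\infty\le b/2$, so every $\beta\ge\beta_2$ is feasible by (A.1). Assume $\beta\le\beta_2$ from now on.

Put $x=(0,0)$, $y=(1,0)$ and $y'=(-1,0)$. Let $\rho$ be the distance given by the weight $e^{\beta V}$ on all of $\mathcal M$. Then $D\le\rho$.

**Step 1: reduction to three points.** We claim that, if $\|V\|_{C^1}$ is small enough,
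$$\text{margin}\ \ge\ \rho(x,y')-\rho(x,y),\qquad\text{with equality if }\beta\le\beta_1.\tag{A.2}$$

Fix a small absolute constant $\eta\le1/4$. For $p\ne q$ in the disc of radius $2$ about the origin, let $R(p,q)=\rho(p,q)/|p-q|$. For small $V$ we have $|\log R|\le\eta$, and a $\rho$-geodesic from $p$ to $q$ has Euclidean length at most $2|p-q|$.

Let $q'\neq p$ lie in the same disc. The direct similarity fixing $p$ and sending $q$ to $q'$ keeps this geodesic in $\mathcal M$ and moves each of its points by at most $2|q-q'|$. Once $2\beta_2\|\nabla V\|_\infty\le\eta$, we obtain
$$|\log R(p,q)-\log R(p,q')|\le\eta|q-q'| .\tag{A.3}$$

*Diameters.* Let $p=(s,r)$ and $q=(s',r')$ be distinct points of $C_1$ with $s\le s'$, and put $w=s+1-s'$. Then $|p-q|\le1-w/2$ and $|p-x|+|q-y|\le2w$. By (A.3),
$$\rho(p,q)\le(1-w/2)e^{2\eta w}\rho(x,y)\le\rho(x,y).$$
The $\rho$-diameter of $C_2$ is at most $e^\eta/2\le\rho(x,y)$.

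*Separation.* Let $p=(s,r)\in C_1$ and $q=(s',r')\in C_2$, and put $w=s-s'-1\in[0,3/2]$. Then $|p-q|\ge1+w$ and $|p-x|+|q-y'|\le2w$. Hence
$$\rho(p,q)\ge(1+w)e^{-2\eta w}\rho(x,y')\ge\rho(x,y').$$
Every path from $C_1$ to $C_2$ contains a subpath from $C_1$ to $C_2$ whose interior avoids $C$. So $D\ge\rho(x,y')$ on $C_1\times C_2$. This proves the inequality in (A.2).

*The clusters give no shortcut.* For the equality it suffices to show that $D(x,y)\ge\rho(x,y)$ when $\beta\le\beta_1$. Every $p\in C$ satisfies
$$|x-p|+|p-y|-1\ge c\min(|x-p|,|p-y|).$$
Indeed, if $p=(s,r)\in C_1$ and $s\le1/2$, then $r\ge s/8$, so $|p|-s\ge c|p|$, while $|p-y|\ge1-s$. The other half of $C_1$ is symmetric, and the case $p\in C_2$ is clear.

By (A.3),
$$\rho(x,p)+\rho(p,y)\ge\rho(x,y)\big(|x-p|+|p-y|-2\eta|x-p||p-y|\big).$$
For small $\eta$, the last two displays give
$$\rho(x,p)+\rho(p,y)-\rho(x,y)\ge\tfrac c2\min(\rho(x,p),\rho(p,y)),\qquad p\in C .$$

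Consider a path from $x$ to $y$ of $\rho$-length $\rho(x,y)+\xi$. If it visits $p\in C$, then $\min(\rho(x,p),\rho(p,y))\le2\xi/c$. The parts before and after the visit have $\rho$-lengths at most $\rho(x,p)+\xi$ and $\rho(p,y)+\xi$. So every visit to $C$ occurs within $\rho$-length $(1+2/c)\xi$ of an end of the path, and the total $\rho$-length spent in $C$ is at most $\xi/\theta$.

On $C$ the true weight is $e^{-\beta b}\ge(1-2\beta_1b)e^{\beta V}=(1-\theta)e^{\beta V}$. The path therefore saves at most $\xi$, and its true cost is at least $\rho(x,y)$. This proves (A.2).

**Step 2: choice of $V$.** Start with $V_0(s,r)=\delta r$ for a small $\delta>0$, and put $\kappa=\delta\beta$. The map $(s,r)\mapsto\kappa^{-1}e^{\kappa(r+i(s-1/2))}$ is injective on $\mathcal M$ and turns weighted length into Euclidean length. So the unique geodesic from $x$ to $y$ is the preimage of a segment:
$$\gamma_\beta:\qquad e^{\kappa r}\cos\big(\kappa(s-\tfrac12)\big)=\cos(\kappa/2),\qquad0\le s\le1 .$$
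Let $\gamma_0$ be the segment $[x,y]$. The curves $\gamma_\beta$ depend continuously on $\beta\in[0,\beta_2]$. They cross the line $s=1/2$ at height $\kappa^{-1}\log\cos(\kappa/2)$, which is strictly decreasing because $\log\cos$ is strictly concave. Hence each has a point that lies on none of the others.

For an open set $W\subset(0,\infty)$, the union of the $\gamma_\beta$ with $\beta\in[0,\beta_2]\setminus W$ is compact. Choose a smooth $\psi_W\ge0$ that is positive exactly on the complement of this union in the strip $0<s<1$. Then $\psi_W$ vanishes identically on $\gamma_\beta$ if and only if $\beta\notin W$.

Put $U'=(0,\infty)\setminus\overline U$ and, for a small $\delta'>0$,
$$V(s,r)=\delta r+\delta'\psi_{U'}(s,r)+\delta'\psi_U(-s,r).$$
Under $V_0$, symmetry gives $\rho(x,y)=\rho(x,y')$. Now $V\ge V_0$, minimizing paths for $V$ exist, and the minimizers for $V_0$ are unique. So passing to $V$ strictly increases $\rho(x,y)$ if $\beta\in U'$, and leaves it unchanged otherwise. The same holds for $\rho(x,y')$ with $U$ in place of $U'$.

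The right side of (A.2) is therefore positive on $U$, negative on $U'$, and zero elsewhere. Every $\beta\notin U$ is smaller than $\beta_1$, so (A.2) completes the proof. ∎

### Proof of Proposition 3.1

Let $x,y\in Q\cap C_i$ and $y'\in Q\setminus C_i$. Let $(z,z')$ be the first step leaving $C_i$ on an $\alpha'$-geodesic from $x$ to $y'$. Since $z'$ lies in another cluster, $D_{Q,\alpha}(z,y)<|z-z'|^\alpha$. The function $\alpha\mapsto D_{Q,\alpha}(z,y)^{1/\alpha}$ is nonincreasing, so the same inequality holds at $\alpha'$. Hence
$$D_{Q,\alpha'}(x,y')\ge D_{Q,\alpha'}(x,z)+|z-z'|^{\alpha'}>D_{Q,\alpha'}(x,y).\qquad∎$$

### Proof of Proposition 3.2

By Descartes' rule, the costs of two walks in $Q$ either agree for all $\alpha$ or agree at fewer than $n^2$ values.

We claim that $(1,\infty)$ can be cut into at most $n^{6j}$ open intervals so that, on each, every pair $(x,y)$ has a fixed cheapest walk among those with at most $2^j$ steps. This is clear for $j=0$. On an interval of stage $j$, each pair has $n$ candidates for stage $j+1$, one for each intermediate point. We cut wherever two candidates with different cost functions tie. This produces at most $n^6$ subintervals and proves the claim.

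At $j=\lceil\log_2n\rceil$ the walks realize $D_{Q,\alpha}$. One more round fixes the sign of every $D_{Q,\alpha}(x,y')-D_{Q,\alpha}(x,y)$, so feasibility is constant on each resulting interval. Every window is open and thus contains one of them. This gives the upper bound.

For the lower bound, apply Proposition 3.3 with $a=\min I$, $B=3^k$ and all $R_{ij}=[B]^2$. For $\mathcal C$, each $\alpha_z$ is feasible and the endpoints of $J_z$ are not. We obtain $3^{k^2}$ windows from $e^{O(k)}$ points. ∎

### Proof of Proposition 3.3

The proof has three parts. We encode $z$ as a minimizer of an energy with nearest-neighbor terms, turn this energy into weights on a grid, and realize the weights by points. Constants may depend on $a$ and $I$.

Let $H=kB$. Consider sequences $h=(h_0,\dots,h_{3^j-1})$ with entries in $\{0,\dots,H\}$. Call $h$ *regular with code* $z\in\mathbb Z^j$ if, for all $l$,
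$$h_l=h_0+\sum_{i=1}^jz_i\,\mathbf 1\{\text{the ternary digit of }l\text{ in position }3^{i-1}\text{ is }1\}.$$
The first and last entries of a regular sequence are equal.

**Lemma A.1.** *For each $j\ge0$ there are a linear form $X_j$ and a quadratic form $E_j$ in $h$, with integer coefficients of size $H^{O(3^j)}$, such that:*

- *$E_j$ involves only the monomials $h_l^2$ and $h_{l-1}h_l$, and each $h_{l-1}h_l$ has coefficient at most $-2$;*
- *$E_j(h)\ge X_j(h)^2$, with equality if and only if $h$ is regular;*
- *on regular sequences $X_j(h)=\sum_ic_{j,i}z_i$ with integers $c_{j,i}$, and this value determines the code $z$.*

*Proof.* Take $X_0=E_0=0$. Given $X_j$, define
$$Y_j(h)=\sum_{i=1}^jc_{j,i}\,h_{3^{i-1}-1}\big(h_{3^{i-1}}-h_{3^{i-1}-1}\big).$$
For regular $h$ we have $h_{3^{i-1}-1}=h_0$ and $h_{3^{i-1}}=h_0+z_i$, so $Y_j(h)=h_0X_j(h)$.

Split a sequence of length $3^{j+1}$ into thirds. Write $X^r,Y^r,E^r$ for the values of $X_j,Y_j,E_j$ on the $r$-th third. Put
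$$\delta=h_{3^j}-h_{3^j-1},\qquad\delta'=h_{2\cdot3^j-1}-h_{2\cdot3^j},\qquad S=\sum_{r=1}^3X^r .$$
The sequence is regular if and only if its thirds are regular with a common code and $\delta=\delta'$. In that case $z_{j+1}=\delta$.

Let $K\ge1$ be an integer bounding the sum of the absolute coefficients of each of $X_j,Y_j,E_j$. Put $M=40KH^2$ and $Z=2Y^2-Y^1-Y^3$, where the superscripts index the thirds. Define
$$X_{j+1}=MS+\delta+\delta',\qquad E_{j+1}=3M^2\sum_rE^r+6MZ+2\delta^2+2\delta'^2 .$$
Expanding gives $E_{j+1}-X_{j+1}^2=M^2A+MA'+(\delta-\delta')^2$, where
$$A=3\sum_r\big(E^r-(X^r)^2\big)+\sum_{r<r'}(X^r-X^{r'})^2,\qquad A'=6Z-2S(\delta+\delta').$$
By induction, $A$ is a nonnegative integer that vanishes exactly when the thirds are regular with a common code. In that case $Z=(S/3)(\delta+\delta')$, so $A'=0$. Otherwise $M^2A+MA'>0$, because $|A'|\le36KH^2<M$. This proves the second property.

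On regular sequences $X_{j+1}=3MX^1+2z_{j+1}$ with $|z_{j+1}|\le H$, which gives the third property. A monomial $h_{l-1}h_l$ has coefficient $-4$ at the two junctions and at most $-6M^2+12MK\le-2$ elsewhere, which gives the first. Finally, the next value of $K$ is $O(K^3H^4)$, which gives the size bound. ∎

Write $X=X_k$, $E=E_k$ and $L=3^k-1$. Every $z\in[B]^k$ is the code of a regular sequence with $h_0=h_L=0$. Let $t_z$ be its value of $X$. The $t_z$ are distinct integers of size $H^{O(3^k)}$.

**Lemma A.2.** *There is a connected induced subgraph $\Gamma_0$ of $\mathbb Z^2$, with $O(3^kH^2)$ vertices and weighted edges, such that:*

- *it meets every row and column in an interval;*
- *it lies in a rectangle whose lower left and upper right corners are vertices $s,s'$ of $\Gamma_0$, and $s'$ has degree one;*
- *each weight is a polynomial in $t$ of degree at most two, with integer coefficients of size $H^{O(3^k)}$ and a nonnegative coefficient of $t^2$;*
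- *the least weight of an up-right path from $s$ to $s'$ is $-1$ if $t=t_z$ for a solution $z$, and is at least $1$ if $|t-t_z|\ge1/2$ for all solutions $z$.*

*Proof.* Consider sequences with $h_0=h_L=0$. If $h$ is regular, $i<j$ and $l=3^{j-1}+3^{i-1}$, then $(h_l-h_{l-1},h_{l-1})=(z_i,z_j)$. For arbitrary $h$, let $\Phi(h)$ count the pairs $i<j$ for which $(h_l-h_{l-1},h_{l-1})\notin R_{ij}$. Then $E-X^2+\Phi$ is a nonnegative integer. It vanishes exactly on the regular sequences whose code is a solution.

Write
$$8(E+\Phi-2tX)=\sum_{l=1}^Lw_l(h_{l-1},h_l),$$
with each $w_l$ affine in $t$. Each $l$ corresponds to at most one pair $i<j$, and the mixed second difference of an indicator is at most $2$. Lemma A.1 therefore gives the Monge inequality
$$w_l(p+1,q+1)-w_l(p+1,q)-w_l(p,q+1)+w_l(p,q)\le0.\tag{A.4}$$

Monge matrices are known to be realizable by planar grids (see [4]); we need the following explicit form. Take $L$ blocks, each a copy of $\{0,\dots,H\}^2$. Place block $l+1$ immediately above block $l$ if $l$ is odd, and immediately to its right if $l$ is even. In each block, column $x$ stands for the value $x$ and row $y$ for the value $H-y$.

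Keep only the top row of block 1, and let $s$ be its left end. Add a vertex $s'$ to the right of the top right corner of block $L$. This defines $\Gamma_0$. An up-right path from $s$ to $s'$ leaves odd blocks through a column and even blocks through a row. Since $L$ is even, these exits define a sequence $h$ with $h_0=h_L=0$, and every such sequence occurs.

For odd $l$, put $\omega(x,y)=w_l(H-y,x)$. Give weight $0$ to the horizontal edges of the block. Give weight $\omega(x,y)-\omega(x,y+1)$ to the edge from $(x,y)$ to $(x,y+1)$, and weight $\omega(x,H)$ to the exit edge above $(x,H)$.

By (A.4), the vertical weights inside the block are nonincreasing in $x$. So an up-right path that enters by row $y$ and leaves by column $x$ has weight at least $\omega(x,y)$, with equality if it moves right first. For even $l$, put $\omega(x,y)=w_l(x,H-y)$ and exchange the roles of the two directions.

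Finally, add $8t^2-1$ to the edge at $s'$. The least weight of an up-right path from $s$ to $s'$ is now
$$8\min_h\big[(t-X(h))^2+(E-X^2+\Phi)(h)\big]-1,$$
and the last property follows. ∎

**The change of variable.** Put $u=2^{\alpha-1}$ and $t=\nu_1u-\nu_0$. Choose the integers $\nu_1>0$ and $\nu_0$, of size $H^{O(3^k)}$, so that $t$ covers all the intervals $[t_z-1,t_z+1]$ as $\alpha$ ranges over $I$. Define $\alpha_z$ by $t=t_z$, and $J_z$ by $|t-t_z|<1/2$. These do not depend on the constraint system.

Let $m=\|s'-s\|_1$. Attach to the left of $s$ a horizontal tail of $m$ edges of weight $0$, ending at a point $o$. Call the resulting graph $\Gamma$, and let $|\Gamma|$ be its number of edges. Each edge $e$ has weight
$$w_e=w_{e,0}+w_{e,1}u+w_{e,2}u^2,\qquad w_{e,2}\ge0,\qquad|w_{e,i}|\le\Lambda,$$
for an integer $\Lambda=H^{O(3^k)}$.

**The points.** Fix an integer $P$ with $4(4/P)^{a-1}\le1$, and put $\lambda=1/(60P)$. Let $\epsilon=c_*/(|\Gamma|\Lambda^2)$, where $c_*>0$ is a small rational constant. Let $\eta=2^{-j_0}\le\lambda$ be of order $\epsilon/|\Gamma|$ and satisfy $8|\Gamma|\eta\le\epsilon(2^{a-1}-1)$.

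Identify each edge $e$ with $[0,1]$ and divide it into gaps as follows.

- The two *end gaps* are $[0,\eta]$ and $[1-\eta,1]$.
- Each interval $[2^{-j-1},2^{-j}]$ with $1\le j<j_0$, and its mirror image about $1/2$, is cut into $P$ equal gaps.
- One gap adjacent to $1/2$, which has length $15\lambda$, is cut into consecutive gaps $\lambda,2\lambda,4\lambda,8\lambda$.
- For $i=0,1,2$, the point between the gaps $2^i\lambda$ and $2^{i+1}\lambda$ is moved by the signed amount $\epsilon w_{e,i}$ toward the shorter gap.

Let $Q$ be the set of all endpoints of gaps. It has $O(|\Gamma|j_0)=O(9^kH^2\log H)$ points, whose coordinates are rationals with $O(3^k\log H)$ bits. It is computable in the stated time, and its distances lie in the stated range.

Define a pseudometric $\Delta$ on $Q$ by allowing travel only along $\Gamma$. End gaps are free, and every other gap costs its length to the power $\alpha$. Put $\zeta=\epsilon\alpha\lambda^{\alpha-1}(u-1)$.

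**Leaving $\Gamma$ does not help.** We claim that
$$\Delta\le D_{Q,\alpha}\le\Delta+\zeta/4\qquad\text{for all }\alpha\ge a.\tag{A.5}$$
The upper bound holds because the end gaps cost $2|\Gamma|\eta^\alpha\le2|\Gamma|\eta\lambda^{\alpha-1}\le\zeta/4$ in total.

For the lower bound, it suffices to prove $\Delta(p,q)\le\ell^\alpha$, where $\ell=|p-q|$. This is clear if $p$ and $q$ lie on one edge. Otherwise they are joined in $\Gamma$ by a curve of length at most $4\ell$ that passes through a vertex.

For adjacent edges this is immediate. For disjoint edges we have $\ell\ge1$. Since $\Gamma$ meets rows and columns in intervals, a shortest path between vertices has no U-turn, so its length is their $\ell^1$ distance. The curve can thus be taken of length at most $\|p-q\|_1+2\le4\ell$.

Every gap other than an end gap has length at most $1/P$ times its distance to the nearest vertex. So all such gaps on the curve have length at most $4\ell/P$. The curve costs at most $4\ell(4\ell/P)^{\alpha-1}\le\ell^\alpha$, which proves (A.5).

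**The cost of an edge.** Let $\chi\ge(8\lambda)^\alpha$ be the cost of an edge before the three points are moved, with end gaps free. Let $\chi_e$ be its cost afterwards. To first order, the $i$-th move changes the cost by $\epsilon w_{e,i}\,\alpha\lambda^{\alpha-1}(u^{i+1}-u^i)$. Convexity and Taylor's formula give
$$\chi_e\ge\chi+\zeta w_e\quad(\alpha\ge a),\qquad\chi_e\le\chi+\zeta w_e+O(\epsilon^2\Lambda^2)\quad(\alpha\in I).\tag{A.6}$$
The tail is not perturbed, so $\Delta(s,o)=m\chi$.

**The clusters.** Let $\mathcal C$ consist of the rectangle with corners $s,s'$ and the point $o$. Let $\mathcal C'$ consist of the segment $[o,s]$ and the point $s'$.

*Case (1).* On $I$, both $\chi$ and $\zeta/\epsilon$ are bounded above and below by positive constants. For small $c_*$, Lemma A.2 and (A.6) give
$$\Delta(s,s')\le m\chi-\zeta/2 .$$
The same bound holds for $\Delta(s,y)$, for every $y\in Q$ in the rectangle. If $y$ is on the edge at $s'$, this is because $s'$ has degree one. Any other $y$ lies on an up-right path from $s$ with at most $m-1$ edges, which costs at most $(m-1)\chi+O(c_*)$.

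For $x,y\in Q$ in the rectangle, we have $\Delta(x,o)=\Delta(x,s)+m\chi\ge\Delta(x,y)+\zeta/2$. By (A.5), the margin of $\mathcal C$ is at least $\zeta/4$. The triple $(s,o,s')$ shows that the margin of $\mathcal C'$ is at most $-\zeta/4$.

*Case (2).* By Lemma A.2 and (A.6), every up-right path from $s$ to $s'$ costs at least $m\chi+\zeta$. Any other simple path in $\Gamma$ between them has at least $m+2$ edges. We have $w_e\ge-2\Lambda u$. Since $\alpha\le2u$, we also have
$$\zeta u\le2\epsilon(8\lambda)^{\alpha-1}\le\epsilon\chi/(4\lambda).$$
For small $c_*$, such a path therefore costs at least
$$(m+2)\chi-2|\Gamma|\Lambda\zeta u\ge(m+1)\chi\ge m\chi+\zeta,$$
uniformly in $\alpha\ge a$. Thus $\Delta(s,s')\ge m\chi+\zeta$.

For $x,y$ in the tail, $\Delta(x,s')\ge m\chi+\zeta\ge\Delta(x,y)+\zeta$. By (A.5), the margin of $\mathcal C'$ is at least $3\zeta/4$. The triple $(s,s',o)$ shows that the margin of $\mathcal C$ is at most $-3\zeta/4$.

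Since $\zeta\ge H^{-O(3^k)}$ on $I$, the proof is complete. ∎

### Proof of Proposition 4.1

**Step 1: an equation for one point.** Let $\alpha$ be singular. Among the pairs of geodesics that witness this, choose one with the fewest edges in total, say $\gamma$ from $x$ to $y$ and $\gamma'$ from $x$ to $y'$.

They share no vertex except $x$ and possibly a common final point. Indeed, splitting at any other shared vertex gives two initial parts of equal cost and two final parts of equal cost. One of these two pairs would be a smaller witness.

If $y=y'$, name the paths so that $\gamma$ has at least two edges. In all cases, a longest edge of $\gamma$ then has an endpoint $v$ that is not on $\gamma'$. Let $D'$ be the Fermat distance of $Q\setminus\{v\}$. The common cost of the two paths is $A=D'(x,y')$.

Let $p$ be the predecessor of $v$ on $\gamma$. If $v\ne y$, let $q$ be its successor and put
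$$S=\tfrac12\big(A-D'(x,p)-D'(q,y)\big).$$
If $v=y$, put $q=p$ and $S=A-D'(x,p)$. In both cases $S\ge A/(2n)$, by the choice of the edge. Hence
$$G_\alpha(v):=\Big(\frac{|v-p|^\alpha+|v-q|^\alpha}2\Big)^{1/\alpha}=T^{1/\alpha},\qquad T:=\max\{S,A/(2n)\}.\tag{A.7}$$

There are at most $2n^6$ choices for the case and the indices of the points involved. Fix one, and condition on all points except $v$. Then $T$ is a deterministic function of $\alpha$. It suffices to show that (A.7) has at most $C_d\,\phi\,n\log n$ solutions in expectation.

**Step 2: both sides vary slowly in $\tau=1/\alpha$.** The function $T$ is continuous. On each of finitely many intervals it has the form $\sum_ic_i\ell_i^\alpha$, with at most $3n$ terms, $|c_i|\le1$ and $\sum_i\ell_i^\alpha\le2A\le4nT$.

Put $\pi_i=\ell_i^\alpha/T$, so that $\sum_ic_i\pi_i=1$. Then
$$\Big|\frac d{d\tau}\log T^\tau\Big|=\Big|\sum_ic_i\pi_i\log\pi_i\Big|\le3n/e+4n\log(4n).$$
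The same identity bounds $\big|\frac d{d\tau}\log G_{1/\tau}(v)\big|$ by an absolute constant. Both $T^\tau$ and $G_{1/\tau}(v)$ are at most $1$. Therefore
$$\xi(\tau)=G_{1/\tau}(v)-T^\tau$$
is $L$-Lipschitz on $(0,1)$, with $L=O(n\log n)$.

**Step 3: $G_\alpha(v)$ has a bounded density.** Choose coordinates in which $p=-q=he_1$ with $h\ge0$, and write $v=(v_1,v_\perp)$. Put $\kappa=\min(1,\alpha-1)\ge1-\tau$. We claim that
$$G_\alpha(v)^2\ge h^2+\kappa v_1^2+|v_\perp|^2 .\tag{A.8}$$
For $\alpha\ge2$, this is the power mean inequality. For $\alpha<2$, the reverse Minkowski inequality with exponent $\alpha/2$ gives
$$G_\alpha(v)^2\ge\Big(\frac{|h+v_1|^\alpha+|h-v_1|^\alpha}2\Big)^{2/\alpha}+|v_\perp|^2 .$$
The first term is at least $h^2+(\alpha-1)v_1^2$ by Bonami's two-point inequality [2]. This proves (A.8).

Let $\Omega(r)$ be the volume of $\{G_\alpha\le r\}$, and let $\omega_d$ be the volume of the unit ball. By (A.8), for $r\ge h$,
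$$\Omega(r)\le\omega_d\kappa^{-1/2}(r^2-h^2)^{d/2}.$$
The function $G_\alpha$ is convex, with minimum $h$ at the origin. So $\{G_\alpha\le h+\lambda(r-h)\}\subset\lambda\{G_\alpha\le r\}$ for $\lambda\ge1$, and $\Omega(r)/(r-h)^d$ is nonincreasing. It follows that $\Omega$ is absolutely continuous and that, for almost every $r\in(h,1]$,
$$\Omega'(r)\le\frac{d\,\Omega(r)}{r-h}\le d\omega_d\kappa^{-1/2}(r+h)(r^2-h^2)^{d/2-1}\le2d\omega_d\kappa^{-1/2}.$$
The last step uses $d\ge2$. Thus $\xi(\tau)$ has density at most $2d\omega_d\phi(1-\tau)^{-1/2}$.

**Step 4: counting zeros.** Divide a compact subinterval of $(0,1)$ into pieces of length $\delta$. If a piece contains a zero of $\xi$, then $|\xi|\le L\delta$ at its left endpoint. The number of zeros is at most the lower limit, as $\delta\to0$, of the number of such pieces. By Fatou's lemma, its expectation is at most
$$4Ld\omega_d\phi\int_0^1(1-\tau)^{-1/2}\,d\tau=8Ld\omega_d\phi .$$
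Exhausting $(0,1)$ by compact subintervals completes the proof. ∎

### Proof of Proposition 4.2

Apply Proposition 3.3 with $k=2$, $a=2$, $I=[2,3]$ and $R_{12}=[B]^2$. Then $|Q|$ and $1/\sigma$ are polynomial in $B$.

Surround each point of $Q$ by a closed disc of radius $r<\sigma/2$. As new clusters, take the unions of the discs centered in each cluster of $\mathcal C$. Let $Q'$ be any finite subset of the discs that meets all of them.

For $\alpha\in I$, the Fermat distance between two points of $Q'$ differs from that between their centers by $O(|Q|\sigma^{-2}r)$. For one inequality, follow a geodesic of $Q$ through representatives in $Q'$. For the other, project a path of $Q'$ to the centers and erase loops. In both cases at most $|Q|$ steps are compared, and the cost of each changes by $O(\sigma^{-2}r)$.

For a suitable $r=B^{-O(1)}$, the margin therefore keeps its sign at every $\alpha_z$ and at the endpoints of every $J_z$. Hence $Q'$ has at least $B^2$ windows.

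Let $\ell$ be the diameter of the union of the small discs. Add, as clutter, a disc of radius $\ell$ at distance $\ell$ from this union. Points in it do not affect distances within $Q'$, because a step to it costs at least as much as any direct step within $Q'$.

Rescale the whole set to diameter $1$, which preserves feasibility, and let $f_n$ be uniform on it. Then $f_n\le16/\pi<6$, and each small disc has probability at least $B^{-O(1)}$. If $B=\lceil n^c\rceil$ with $c$ small, all the small discs are hit with probability tending to one. ∎

### Proof of Proposition 5.1

Let $W=n^{6\log_2n+12}$. On $r$ data sets, the windows have at most $2rW$ endpoints, so varying $\alpha$ produces at most $4rW+1$ patterns of feasibility. Shattering requires $2^r\le4rW+1$, which gives $r=O(\log^2n)$.

For the lower bound, take $B=2^k$. For each $i,j\le k$, use the constraint system requiring that the $j$-th binary digit of $z_i-1$ be $1$. Proposition 3.3, with the clusters $\mathcal C$, gives $k^2$ data sets of size $e^{O(k)}$. The value $\alpha_z$ is feasible for the data set $(i,j)$ exactly when that digit is $1$. So these data sets are shattered. ∎

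### Proof of Proposition 5.2

On $[a,b]$, replace each $|p-q|^\alpha$ by a rational polynomial that bounds it from above with error at most $2^{-N}/(2n)$. Since $|\log|p-q||=O(N)$, the exponential series provides one of degree and bit size $N^{O(1)}$. The margin changes by at most $2^{-N}$.

Run the doubling procedure from the proof of Proposition 3.2, followed by one round that minimizes over triples. Every cut point is a root of a polynomial of degree and bit size $N^{O(1)}$, so cut points can be isolated and compared in polynomial time. Each of the $O(\log N)$ rounds multiplies the number of intervals by $N^{O(1)}$. This gives the algorithm.

For the lower bounds, take a graph with $k^2$ vertices, adding isolated vertices if necessary. Split the vertices into $k$ groups of size $k$. Let $B=3^k$, and let $[B]$ index the 3-colorings of a group. Let $R_{ij}$ consist of the pairs that properly color the union of groups $i$ and $j$. This system has a solution exactly when the graph is 3-colorable.

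Proposition 3.3 produces an instance with $N=2^{O(k)}$ in time $2^{O(k)}$. For task (1), use $\mathcal C'$ and $I=[b,b+1]$. For task (2), use $\mathcal C$ and $I=[a,b]$. In either case, an algorithm running in time $N^{c\log N}$ would decide 3-colorability in time $2^{O(ck^2+k)}$. For small $c$, this contradicts ETH. ∎
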